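\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Prob}{P}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\vrad}{vrad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}

\title{How random states escape moment-based PPT criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A random state on $\C^d\otimes\C^d$, induced by an environment of dimension $\lambda d^2$, typically violates level $m$ of the hierarchy of moment-based PPT criteria if $\lambda<\lambda_m=4\cos^2(\pi/(m+2))$, and satisfies it if $\lambda>\lambda_m$. We ask how rare the exceptions are and what they look like. For fixed $m$ and $\lambda\neq\lambda_m$, we prove that they have probability $\exp(-(J+o(1))d^{2+2/k})$, where $k$ is an explicit integer and $J$ is given by a dimension-free variational problem. Below the threshold, $k$ does not depend on $m$. If $\lambda\leq\lambda_{m-2}$, the partial transpose of a typical undetected state has a negative eigenvalue that is larger, by a power of $d$, than those of a typical detected state. For each fixed $m\geq2$, the states satisfying level $m$ fill a fraction $\exp(-\Theta(d^{5/2}))$ of all states. When $m$ grows with $d$, their volume radius is asymptotic to that of all states if and only if $m\ll d^{2/3}$, and to that of PPT states if $m\gg d^{2/3}$. The proofs combine Gaussian isoperimetry with an analysis of Hankel matrices in the presence of outlying eigenvalues.
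\end{abstract}

\maketitle

\setcounter{tocdepth}{2}
{\small \tableofcontents}

\section{Introduction}

The positive partial transpose (PPT) criterion certifies that a bipartite state $\rho$ is entangled by exhibiting a negative eigenvalue of $\rho^\Gamma$. Its moment-based relaxations \cite{Elben,YIG} try to infer that such an eigenvalue exists from a few of the numbers $\Tr((\rho^\Gamma)^i)$. Level $m$ of this hierarchy, called the $p_{2m+1}$-PPT criterion, uses the first $2m+1$ of them. Following earlier work in \cite{Carrasco}, Lancien and McShane \cite{LM} determined the typical outcome of each fixed level on a random state on $\C^d\otimes\C^d$ induced by an environment of dimension $\lambda d^2$. The outcome switches from violation to satisfaction at
\[ \lambda_m=4\cos^2\left(\frac{\pi}{m+2}\right), \]
and they bound the probability of the opposite outcome by $\exp(-cd^{2+2/(2m+1)})$ for large $d$.

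This paper is about the exceptional states. If a random state ought to be detected by level $m$ and is not, what has happened to it? One might guess that its partial transpose has become almost positive. We show that a few very large eigenvalues are responsible instead, and that at high enough levels some of them are negative. Identifying this mechanism gives the exact exponential rate of the exceptions, on both sides of the threshold. Precise versions of the following statement are Theorems \ref{th:rate} and \ref{th:structure} and Corollary \ref{cor:volume}.

\begin{theorem}[Main results, informal version]
Fix $m\geq1$ and $\lambda>0$ with $\lambda\neq\lambda_m$. Let $\rho$ be a random state on $\C^d\otimes\C^d$ induced by an environment of dimension $\lfloor\lambda d^2\rfloor$, and let $d\to\infty$.
\begin{itemize}
\item[(1)] Level $m$ gives the atypical outcome on $\rho$ with probability $\exp(-(J+o(1))d^{2+2/k})$. Here $J\in(0,\infty)$ is the value of a dimension-free variational problem, and
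\[ k=\begin{cases} 2j+1 & \text{if } \lambda_{j-1}<\lambda<\lambda_j \text{ with } 1\leq j\leq m,\\ 2j+2 & \text{if } \lambda=\lambda_j \text{ with } 1\leq j<m,\\ 2m+1 & \text{if } \lambda>\lambda_m.\end{cases} \]
\item[(2)] Suppose that $m\geq3$ and $\lambda\leq\lambda_{m-2}$. Conditionally on $\rho$ satisfying level $m$, the smallest eigenvalue of $\rho^\Gamma$ is of order $-d^{-2+2/k}$ with high probability. Without conditioning, it is of order $-d^{-2}$.
\end{itemize}
If instead $m$ depends on $d$, the volume radius of the set of states satisfying level $m$ is asymptotic to that of all states if and only if $m/d^{2/3}\to0$. It is asymptotic to that of PPT states if $m/d^{2/3}\to\infty$.
\end{theorem}

The exponent $2+2/(2m+1)$ of \cite{LM} is therefore the right one exactly when $\lambda>\lambda_{m-1}$. For smaller $\lambda$, the true exponent is larger and does not depend on the level. The case $\lambda=\lambda_1=1$ corresponds to the Lebesgue measure on states, which is why our results also settle the volume part of a question raised in \cite[Section 8]{LM}. The constant $J$ has a second meaning: up to normalization, it is the least amount of noise that reverses the outcome on a typical state (Corollary \ref{cor:noise}).

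The probabilistic scheme that we follow is Borell's proof of large deviations for Wiener chaos, as presented in \cite{Ledoux}. Augeri \cite{Augeri} applied it to the trace of one power of a Gaussian Wigner matrix, and this is the closest earlier work on the random matrix side. Two features are specific to our problem. First, a Hankel condition couples moments that deviate at different scales, and its limit is singular when $\lambda=\lambda_j$. Second, the outliers must form the spectrum of the partial transpose of a positive operator, which is what makes negative outliers profitable. For growing levels, we use the combination of deflation and Chebyshev polynomials that is classical for Krylov methods \cite{AL,BCW}. Other bounds on the negative part of a spectrum in terms of a few moments can be found in \cite{DFN,CM}. The equivalence with PPT at a finite level is proved in \cite{ME} and in \cite[Section 2]{LM}, where the level is $d^2-1$.

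Section \ref{sec:setting} fixes the notation, recalls the results that we need and defines $J$. Section \ref{sec:perturbation} describes how outliers act on Hankel matrices. The exact rates are derived in Section \ref{sec:rate}, and the conditioned states are studied in Section \ref{sec:structure}. Section \ref{sec:growing} deals with growing levels and volumes, and Section \ref{sec:conclusion} lists what remains open. Appendix \ref{app:interpolation} contains an interpolation inequality.

\section{Moment-based PPT criteria and random induced states}\label{sec:setting}

\subsection{Brief reminder about the hierarchy} \hfill\vspace{0.1cm}

Throughout, $N=d^2$. We write $\|\cdot\|_\infty$ for the operator norm and $\|\cdot\|_2$ for the Hilbert--Schmidt norm. The eigenvalues of a Hermitian matrix $A$ are $\mu_1(A)\geq\mu_2(A)\geq\cdots\geq\mu_{\min}(A)$, and $A_-\geq0$ is its negative part. The partial transposition $\Gamma$ preserves the trace and $\|\cdot\|_2$, and satisfies $\Tr(AB^\Gamma)=\Tr(A^\Gamma B)$. We denote by $\R_m[x]$ the space of real polynomials of degree at most $m$.

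\begin{definition}
A Hermitian matrix $A$ passes level $m$ if $\Tr(Aq(A)^2)\geq0$ for all $q\in\R_m[x]$, i.e.~if the Hankel matrix $(\Tr A^{i+i'+1})_{0\leq i,i'\leq m}$ is positive semi-definite (PSD). We denote by $\mathcal P_m$ the set of states $\rho$ on $\C^d\otimes\C^d$ such that $\rho^\Gamma$ passes level $m$.
\end{definition}

Multiplying $A$ by a positive number does not affect this property. If $\mathcal D$ is the set of all states and $\mathcal P_\infty$ the set of PPT states, then $\mathcal D\supset\mathcal P_1\supset\mathcal P_2\supset\cdots\supset\mathcal P_\infty$.

\subsection{Model and known results} \hfill\vspace{0.1cm}

Fix $\lambda>0$ and set $s=\lfloor\lambda N\rfloor$. Let $X\in M_{N,s}(\C)$ have independent complex Gaussian entries with mean $0$ and variance $1/N$, and set
\[ \rho=\frac{XX^*}{\Tr(XX^*)},\qquad A(X)=(XX^*)^\Gamma. \]
Then $\rho$ is the random state induced by $\C^s$. For $s\geq N$, its density on $\mathcal D$ is proportional to $\det(\rho)^{s-N}$ \cite{ZS}. In probability, $\|X\|_\infty$ tends to $1+\sqrt\lambda$ \cite[Chapter 6]{ASbook}, and the extreme eigenvalues of $A(X)$ tend to $\lambda\pm2\sqrt\lambda$ \cite{Aubrun}.

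Let $\mathcal L$ denote integration against the semicircle law with mean $\lambda$ and variance $\lambda$. Set $M_i=\mathcal L[x^i]$ and $H_i=(M_{l+l'+1})_{0\leq l,l'\leq i}$. We take three facts from \cite[Sections 4 and 6.1]{LM}. First, for fixed $i$,
\begin{equation}\label{eq:mean-var}
\E\Tr A(X)^i=NM_i+O(1),\qquad \Var\Tr A(X)^i=O(N).
\end{equation}
(The exact formulas behind these estimates are polynomial in $s/N$, so rounding $s$ is harmless.) Second, the monic orthogonal polynomials $P_i$ of $\mathcal L$ satisfy $\mathcal L[P_i^2]=\lambda^i$. Third, with $U_i$ the Chebyshev polynomials of the second kind,
\[ \det H_i=\lambda^{(i+1)^2/2}\,U_{i+1}\big(\sqrt\lambda/2\big). \]
For $i\geq1$, this determinant is positive if $\lambda>\lambda_i$, zero if $\lambda=\lambda_i$, and negative if $\lambda_{i-1}\leq\lambda<\lambda_i$. Note that $\lambda_0=0$. We set $h_0=\lambda$ and, for $\lambda>\lambda_{i-1}$,
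\[ h_i=\frac{\det H_i}{\det H_{i-1}}=\lambda^{i+1/2}\,\frac{U_{i+1}(\sqrt\lambda/2)}{U_i(\sqrt\lambda/2)}. \]
The deviation inequalities of \cite{LM} will not be used.

\subsection{The variational constants and the three regimes} \label{sec:regimes} \hfill\vspace{0.1cm}

Let $\mathcal S$ be the set of all PSD operators on $\C^r\otimes\C^r$, for all $r\geq1$. For $S\in\mathcal S$, set $p_i(S)=\Tr((S^\Gamma)^i)$. Since $\|S^\Gamma\|_2\leq\Tr S$, we have
\begin{equation}\label{eq:p-bound} |p_i(S)|\leq(\Tr S)^i \quad\text{for all } i\geq1. \end{equation}
For $j\geq1$ and $n\geq0$, consider the quadratic form on $\R_n[x]$ given by
\[ \mathsf H(S)[q]=\Tr\left((S^\Gamma)^{2j+1}q(S^\Gamma)^2\right). \]
We identify quadratic forms on $\R_n[x]$ with their matrices in the monomial basis. Define
\begin{align*}
a_{j,n}&=\inf\left\{\Tr S : S\in\mathcal S,\ \mathsf H(S)[q]\geq q(0)^2 \text{ for all } q\in\R_n[x]\right\},\\
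b_{j,n}&=\inf\left\{\Tr S : S\in\mathcal S,\ \mathsf H(S)[q]\geq -2q(0)q'(0) \text{ for all } q\in\R_n[x]\right\}\qquad(n\geq1),\\
\kappa_j&=\sup\left\{-p_{2j+1}(S) : S\in\mathcal S,\ \Tr S=1\right\}.
\end{align*}
These numbers depend neither on $d$ nor on $\lambda$. Pure product states give equality in \eqref{eq:p-bound}, so $a_{j,0}=1$.

Given $m\geq1$ and $\lambda\neq\lambda_m$, we define $j$, $k$, $J$ and the set $\mathcal E$ of atypical states by the following table.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|l|c|c|c}
\text{Regime} & \text{Range} & k & J & \mathcal E\\ \hline
\text{I} & \lambda_{j-1}<\lambda<\lambda_j,\ \ 1\leq j\leq m & 2j+1 & |h_j|^{1/k}\,a_{j,m-j} & \mathcal P_m\\
\text{II} & \lambda=\lambda_j,\ \ 1\leq j<m & 2j+2 & \sqrt\lambda\; b_{j,m-j} & \mathcal P_m\\
\text{III} & \lambda>\lambda_m,\ \ j=m & 2m+1 & (h_m/\kappa_m)^{1/k} & \mathcal D\setminus\mathcal P_m
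\end{array}
\]
Likewise, we call a Hermitian matrix atypical if it passes level $m$ (regimes I and II) or fails it (regime III). In all three regimes, $h_0,\ldots,h_{j-1}>0$.

In Sections \ref{sec:perturbation} to \ref{sec:structure}, $m$ and $\lambda$ are fixed, and we set
\[ n=m-j,\qquad t=N^{1/k},\qquad\text{so that}\qquad Nt=d^{2+2/k}. \]

\section{Hankel matrices of perturbed partially transposed Wishart matrices}\label{sec:perturbation}

\subsection{A set of regular matrices and its enlargements} \hfill\vspace{0.1cm}

\begin{lemma}\label{lem:regular}
There exists $K=K(\lambda,m)\geq1$ with the following property. Let $\Omega$ be the set of $X_0\in M_{N,s}(\C)$ such that, with $A_0=A(X_0)$ and for all $1\leq i\leq 2m+1$,
\[ \|X_0\|_\infty\leq K,\qquad \|A_0\|_\infty\leq K,\qquad \left|\Tr A_0^i-NM_i\right|\leq\sqrt N\log N,\qquad \left\|(A_0^i)^\Gamma\right\|_\infty\leq K. \]
Then $\Prob(X\in\Omega)\to1$ as $d\to\infty$.
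\end{lemma}

\begin{proof}
The first two conditions hold with probability tending to $1$ for some constant $K_0$. So does the third, by \eqref{eq:mean-var} and Chebyshev's inequality.

For the last one, let $\pi$ be the map that truncates singular values at $K_0$. It is the nearest-point projection onto a convex set, hence $1$-Lipschitz for $\|\cdot\|_2$. The map $F(X)=\pi(A(\pi(X)))^i$ is then $C$-Lipschitz for $\|\cdot\|_2$, with $C=2iK_0^i$. Moreover, $F(X)=A(X)^i$ with probability tending to $1$. The law of $F(X)$ is invariant under conjugation by local unitaries, so $\E F(X)$ is a multiple of the identity, of norm at most $K_0^i$. For any unit vector $v$, Gaussian concentration thus gives
\[ \Prob\left(|v^*F(X)^\Gamma v|>K_0^i+3C\right)\leq2e^{-9N}. \]
Take a union bound over a $1/4$-net of the unit sphere of $\C^N$ with at most $9^{2N}$ points. It shows that $\|F(X)^\Gamma\|_\infty\leq2(K_0^i+3C)$ with probability tending to $1$.
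\end{proof}

The set $\Omega$ is compact and symmetric, and the density of $X$ is proportional to $e^{-N\|X\|_2^2}$. As soon as $\Prob(X\in\Omega)\geq1/2$, we therefore have, for all $T>0$ and $Y\in M_{N,s}(\C)$,
\begin{align}
\Prob\left(\dist(X,\Omega)^2>T\right)&\leq e^{-NT},\label{eq:isoperimetry}\\
\Prob\left(X\in\Omega+Y\right)&\geq\tfrac12e^{-N\|Y\|_2^2},\label{eq:shift}
\end{align}
where the distance is taken in $\|\cdot\|_2$. The first bound is the Gaussian isoperimetric inequality \cite{Ledoux}. The second holds because, by symmetry, its left-hand side equals $e^{-N\|Y\|_2^2}\E[\mathbf 1_\Omega(X)\cosh(2N\operatorname{Re}\Tr XY^*)]$.

If $X=X_0+Y$ with $X_0\in\Omega$, then
\begin{equation}\label{eq:decomposition}
A(X)=A(X_0)+E+(YY^*)^\Gamma,\qquad \|E\|_2\leq2K\|Y\|_2,\qquad \Tr(YY^*)=\|Y\|_2^2,
\end{equation}
where $E=(X_0Y^*+YX_0^*)^\Gamma$. This motivates the next definition.

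\begin{definition}
Given $R>0$, an $R$-perturbation with profile $S$ is a matrix $A=A(X_0)+E+tS^\Gamma$, where $X_0\in\Omega$, $S\geq0$, $\Tr S\leq R$, and $E$ is Hermitian with $\|E\|_2\leq2K\sqrt{Rt}$.
\end{definition}

In particular, $A(X)$ is an $R$-perturbation whenever $\dist(X,\Omega)^2\leq Rt$. All estimates in the rest of this section are uniform over $R$-perturbations, for fixed $R$.

\subsection{Moments of a perturbation} \hfill\vspace{0.1cm}

\begin{lemma}\label{lem:moments}
Let $f$ be a fixed monic polynomial of degree $1\leq i\leq2m+1$. If $A$ is an $R$-perturbation with profile $S$, then
\[ \frac1N\Tr f(A)=\mathcal L[f]+t^{i-k}p_i(S)+O\left(t^{(1-k)/2}+t^{i-k-1/2}\right). \]
\end{lemma}

\begin{proof}
By \eqref{eq:p-bound}, it is enough to treat $f=x^i$. Expand $\Tr A^i$ into words in the three letters $A_0=A(X_0)$, $E$ and $tS^\Gamma$. The word $A_0^i$ contributes $NM_i+O(\sqrt{Nt})$, and the word $(tS^\Gamma)^i$ contributes $t^ip_i(S)$. The remaining words are of three types.
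\begin{itemize}
\item One letter is $E$ and the others are $A_0$. The trace has modulus at most $\|A_0^{i-1}\|_2\|E\|_2=O(\sqrt{Nt})$.
\item One letter is $tS^\Gamma$ and the others are $A_0$. The trace is $t\Tr((A_0^{i-1})^\Gamma S)$, which has modulus at most $KRt=O(\sqrt{Nt})$.
\item At least two letters differ from $A_0$. Apply H\"older's inequality, with $\|\cdot\|_2$ for two such letters and $\|\cdot\|_\infty$ for all others. Every letter contributes $O(t)$, and at least one contributes $O(\sqrt t)$. The trace is thus $O(t^{i-1/2})$.
\end{itemize}
Dividing by $N=t^k$ concludes the proof.
\end{proof}

\subsection{Consequence for Hankel matrices} \hfill\vspace{0.1cm}

The moments of order larger than $k$ may diverge, so the Hankel matrix has to be written in a suitable basis. Define a quadratic form on $\R_n[x]$ by
\[ \mathsf C[q]=\begin{cases} h_j\,q(0)^2 & \text{in regimes I and III},\\ 2\lambda^{j+1}q(0)q'(0) & \text{in regime II}.\end{cases} \]

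\begin{proposition}\label{prop:hankel}
There is a basis of $\R_m[x]$, depending on $d$, with the following property. For every $R$-perturbation $A$ with profile $S$, the matrix of the form $q\mapsto\frac1N\Tr(Aq(A)^2)$ in this basis is
\[ \diag(h_0,\ldots,h_{j-1})\oplus\big(\mathsf H(S)+\mathsf C\big)+O\big(t^{-1/2}\big). \]
\end{proposition}

\begin{proof}
Since $H_{j-1}$ is positive definite, there are monic polynomials $\phi_0,\ldots,\phi_j$, of degrees $0,\ldots,j$, that are orthogonal for the form $(f,g)\mapsto\mathcal L[xfg]$. They satisfy $\mathcal L[x\phi_l^2]=h_l$. Let $\delta=k-2j-1$, which is $1$ in regime II and $0$ otherwise. Our basis is
\[ \phi_0,\ldots,\phi_{j-1}\qquad\text{and}\qquad u_i=t^{\delta/2-i}x^i\phi_j\quad(0\leq i\leq n). \]
We compute the entries with Lemma \ref{lem:moments}.

For $l,l'<j$, the entry $(\phi_l,\phi_{l'})$ is $\mathcal L[x\phi_l\phi_{l'}]+O(t^{-1})$. For $l<j$, the entry $(\phi_l,u_i)$ is
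\[ t^{\delta/2-i}\,\mathcal L[x^{1+i}\phi_l\phi_j]+O(t^{-1}). \]
The first term vanishes if $i=0$, and is $O(t^{-1/2})$ otherwise. Finally, since $\delta+(1-k)/2\leq-1/2$, the entry $(u_i,u_{i'})$ is
\[ t^{\delta-i-i'}\,\mathcal L[x^{1+i+i'}\phi_j^2]+p_{2j+1+i+i'}(S)+O(t^{-1/2}). \]
The second term is the entry $(i,i')$ of $\mathsf H(S)$. It remains to identify the first term, which is $O(t^{-1})$ unless $i+i'\leq\delta$.

If $\delta=0$ and $i=i'=0$, it equals $h_j$. If $\delta=1$, then $h_j=0$, so it vanishes for $i=i'=0$. In that case $x\phi_j$ is monic and $\mathcal L$-orthogonal to $\phi_0,\ldots,\phi_j$, so that $x\phi_j=P_{j+1}$. For $i+i'=1$, the first term is thus $\mathcal L[P_{j+1}^2]=\lambda^{j+1}$. In both cases, we obtain the entries of $\mathsf C$.
\end{proof}

\section{Exact rates for a fixed level of the hierarchy}\label{sec:rate}

\subsection{Stability of the variational problem} \hfill\vspace{0.1cm}

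For $S\in\mathcal S$, set
\[ \Delta(S)=\begin{cases}\mu_{\min}(\mathsf H(S)+\mathsf C) & \text{in regimes I and II},\\ -p_{2m+1}(S)-h_m & \text{in regime III}.\end{cases} \]
Given $R,\epsilon>0$, Proposition \ref{prop:hankel} shows that, for $d$ large enough, every $R$-perturbation $A$ with profile $S$ satisfies
\begin{equation}\label{eq:dichotomy}
\Delta(S)\geq\epsilon\ \Longrightarrow\ A\text{ is atypical}\ \Longrightarrow\ \Delta(S)\geq-\epsilon.
\end{equation}

We will use two operations on $\mathcal S$. The first is scaling. In regimes I and II, the substitution $q(x)\mapsto q(cx)$ shows that, for $c>0$,
\begin{equation}\label{eq:scaling}
\mathsf H(cS)+\mathsf C\geq0\quad\Longleftrightarrow\quad c^k\,\mathsf H(S)+\mathsf C\geq0.
\end{equation}
The second is the local direct sum. If $S$ acts on $\C^r\otimes\C^r$ and $S'$ on $\C^{r'}\otimes\C^{r'}$, we view $S\oplus S'$ as an operator on $(\C^r\oplus\C^{r'})^{\otimes2}$ that vanishes on the two mixed blocks. Each $p_i$ is additive under this operation.

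\begin{lemma}\label{lem:stability}
We have $J=\inf\{\Tr S: S\in\mathcal S,\ \Delta(S)\geq0\}$ and $0<J<\infty$. Moreover,
\begin{itemize}
\item[(1)] if $R<J$, then $\sup\{\Delta(S): S\in\mathcal S,\ \Tr S\leq R\}<0$;
\item[(2)] if $R>J$, then some $S\in\mathcal S$ satisfies $\Tr S\leq R$ and $\Delta(S)>0$.
\end{itemize}
\end{lemma}

\begin{proof}
The formula for $J$ follows from its definition by scaling. In regime II, note that $(\lambda^{j+1})^{1/k}=\sqrt\lambda$. Since $\Delta(0)<0$, inequality \eqref{eq:p-bound} gives $J>0$.

In regimes I and II, let $D$ be diagonal in the product basis, PSD, with at least $n+1$ distinct positive entries. Then $\mathsf H(cD)$ is positive definite for all $c>0$. In regime III, let $D$ be the identity minus the swap operator on $\C^4\otimes\C^4$ (negative moments of Werner states were observed in \cite{Elben}). Then $D^\Gamma$ has the eigenvalue $1$ with multiplicity $15$ and the simple eigenvalue $-3$, so $p_{2m+1}(D)=15-3^{2m+1}<0$.

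In all regimes, $\Delta(cD)\geq0$ for large $c$, whence $J<\infty$. Furthermore, for every $c>0$ there is $\epsilon_c>0$ such that
\[ \Delta(S\oplus cD)\geq\Delta(S)+\epsilon_c\quad\text{for all } S\in\mathcal S. \]
To prove (1), choose $c$ with $R+c\Tr D<J$. If $\Tr S\leq R$, then $\Delta(S\oplus cD)<0$, so $\Delta(S)<-\epsilon_c$. To prove (2), take $S\oplus cD$ with $\Delta(S)\geq0$, $\Tr S<R$ and $c$ small.
\end{proof}

\subsection{Large deviations and sensitivity to noise} \hfill\vspace{0.1cm}

\begin{theorem}\label{th:rate}
Fix $m\geq1$ and $\lambda>0$ with $\lambda\neq\lambda_m$, and let $k$, $J$ and $\mathcal E$ be as in Section \ref{sec:regimes}. Let $\rho$ be a random state on $\C^d\otimes\C^d$ induced by $\C^s$, with $s=\lfloor\lambda d^2\rfloor$. Then
\[ \lim_{d\to\infty}\frac{-\log\Prob(\rho\in\mathcal E)}{d^{2+2/k}}=J\in(0,\infty). \]
\end{theorem}

\begin{proof}
Let $0<R<J$. By Lemma \ref{lem:stability}(1) and \eqref{eq:dichotomy}, no $R$-perturbation is atypical when $d$ is large. Hence $\rho\in\mathcal E$ forces $\dist(X,\Omega)^2>Rt$, and \eqref{eq:isoperimetry} gives $\Prob(\rho\in\mathcal E)\leq e^{-RNt}$.

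Now let $R>J$, and fix $S$ as in Lemma \ref{lem:stability}(2). For large $d$, we can pad $S$ with zeros to an operator on $\C^d\otimes\C^d$ and write $tS=YY^*$ with $Y\in M_{N,s}(\C)$. If $X\in\Omega+Y$, then $A(X)$ is an $R$-perturbation with profile $S$, and it is atypical by \eqref{eq:dichotomy}. Hence \eqref{eq:shift} gives $\Prob(\rho\in\mathcal E)\geq\frac12e^{-RNt}$.
\end{proof}

\begin{example}
If $\lambda_{m-1}<\lambda<\lambda_m$, the constant is fully explicit:
\[ J=\sqrt\lambda\,\left|\frac{U_{m+1}(\sqrt\lambda/2)}{U_m(\sqrt\lambda/2)}\right|^{1/(2m+1)}. \]
In particular, for $0<\lambda<1$,
\[ \Prob(\rho\text{ satisfies the $p_3$-PPT criterion})=\exp\left(-\big((\lambda(1-\lambda))^{1/3}+o(1)\big)d^{8/3}\right). \]
\end{example}

\begin{corollary}\label{cor:noise}
In the setting of Theorem \ref{th:rate}, let $\varepsilon(\rho)$ be the infimum of all $\varepsilon\geq0$ such that $(\rho+\varepsilon\sigma)/(1+\varepsilon)\in\mathcal E$ for some state $\sigma$. Then $d^{2-2/k}\varepsilon(\rho)\to J/\lambda$ in probability.
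\end{corollary}

\begin{proof}
Suppose that $X\in\Omega$. The matrix $(\rho+\varepsilon\sigma)^\Gamma$ is a positive multiple of $A(X)+tS^\Gamma$, where $S=\varepsilon\Tr(XX^*)\sigma/t$. We have $\Tr S=(\lambda+o(1))d^{2-2/k}\varepsilon$. The claim now follows from Lemma \ref{lem:stability} and \eqref{eq:dichotomy}, applied with $E=0$.
\end{proof}

The proof shows that nearly optimal noise can be chosen independently of $\rho$, and supported on local subspaces whose dimensions do not depend on $d$.

\section{Spectrum of the states that escape detection}\label{sec:structure}

\subsection{Large eigenvalues of an almost positive partial transpose} \hfill\vspace{0.1cm}

The positive eigenvalues of $S^\Gamma$ may add up to much more than $\Tr S$, because many small negative eigenvalues can compensate for them. The next lemma limits this effect, independently of the dimension. Lists of eigenvalues are padded with zeros when necessary.

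\begin{lemma}\label{lem:localization}
Let $S\in\mathcal S$ with $\Tr S\leq T$, let $E$ be Hermitian, and let $\eta\geq0$ be such that $Z=S^\Gamma+E+\eta I\geq0$. Then, for all integers $l,r\geq1$,
\[ \sum_{i=1}^l\mu_i(Z)\leq T+\eta r^2+2l\left(\frac Tr+\eta\right)+\big(r+2\sqrt l\big)\|E\|_2. \]
\end{lemma}

\begin{proof}
Let $\alpha$ and $\beta$ be the two partial traces of $S^\Gamma$. They are PSD, with trace at most $T$. We use the inequalities
\begin{equation}\label{eq:reduction} S^\Gamma\leq\alpha\otimes I,\qquad S^\Gamma\leq I\otimes\beta, \end{equation}
which are familiar from the reduction criterion \cite{HH}. By linearity, it suffices to check them for a pure state with Schmidt decomposition $\sum_ic_ie_i\otimes f_i$. On each vector $e_i\otimes\bar f_i$, all three operators act as $c_i^2$. On the span of $e_i\otimes\bar f_{i'}$ and $e_{i'}\otimes\bar f_i$, the operator $S^\Gamma$ has zero diagonal and off-diagonal entries $c_ic_{i'}$. It is thus dominated by both $\diag(c_i^2,c_{i'}^2)$ and $\diag(c_{i'}^2,c_i^2)$, which proves \eqref{eq:reduction}.

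Let $\Pi_1$ and $\Pi_2$ be the spectral projections of $\alpha$ and $\beta$ for the eigenvalues larger than $T/r$. Both have rank at most $r$. The projections
\[ Q_0=\Pi_1\otimes\Pi_2,\qquad Q_1=(I-\Pi_1)\otimes I,\qquad Q_2=\Pi_1\otimes(I-\Pi_2) \]
add up to the identity. So $Z$ is the sum of the three matrices $Z^{1/2}Q_iZ^{1/2}$, which have the same spectra as the matrices $Q_iZQ_i$. Since $Q_0^\Gamma$ is a projection,
\[ \Tr(Q_0ZQ_0)\leq T+r\|E\|_2+\eta r^2. \]
For $i=1,2$, inequality \eqref{eq:reduction} gives $Q_iZQ_i\leq(T/r+\eta)I+Q_iEQ_i$. The $l$ largest eigenvalues of $Q_iZQ_i$ therefore add up to at most $l(T/r+\eta)+\sqrt l\|E\|_2$. We conclude by subadditivity of the sum of the $l$ largest eigenvalues.
\end{proof}

\subsection{Nearly optimal profiles are not PPT} \hfill\vspace{0.1cm}

The idea of the next proof is that a negative eigenvalue $-\tau$ of $S^\Gamma$ lowers the cost $\Tr S$ by $\tau$, but changes the constraint only by $O(\tau^3)$. Three positive eigenvalues leave room for such a negative one on two qubits.

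\begin{proposition}\label{prop:NPT}
In regimes I and II, suppose that $n\geq2$. Then there is $\epsilon>0$ such that every $S\in\mathcal S$ with $\Tr S\leq J+\epsilon$ and $\Delta(S)\geq-\epsilon$ satisfies $\mu_{\min}(S^\Gamma)<-\epsilon$.
\end{proposition}

\begin{proof}
Otherwise, there are $\epsilon_\nu\to0$ and $S_\nu\in\mathcal S$ such that $\Tr S_\nu\leq J+\epsilon_\nu$, $\Delta(S_\nu)\geq-\epsilon_\nu$ and $S_\nu^\Gamma\geq-\epsilon_\nu I$. List the positive eigenvalues of $S_\nu^\Gamma$ in decreasing order, followed by zeros. The $l^{\text{th}}$ of them is at most $(J+\epsilon_\nu)/\sqrt l$. After extracting a subsequence, it converges to some $x_l$ for each $l$.

For $i\geq3$, the negative eigenvalues contribute $O(\epsilon_\nu^{i-2})$ to $p_i(S_\nu)$. By dominated convergence, $p_i(S_\nu)\to\sum_lx_l^i$. Hence
\begin{equation}\label{eq:limit-constraint}
\mathsf H_\infty+\mathsf C\geq0,\qquad\text{where}\qquad\mathsf H_\infty[q]=\sum_lx_l^{2j+1}q(x_l)^2.
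\end{equation}
Next, apply Lemma \ref{lem:localization} with $E=0$ and $\eta=\epsilon_\nu$. Letting $\nu\to\infty$, then $r\to\infty$, then $l\to\infty$, we get $\sum_lx_l\leq J$.

The sequence $(x_l)$ takes at least $n+1$ distinct positive values. Indeed, otherwise some polynomial $q=\prod_{i=1}^n(1-x/z_i)$ with all $z_i>0$ would vanish at all these values. Then $\mathsf H_\infty[q]=0$, while $\mathsf C[q]<0$ because $q(0)=1$ and $q'(0)<0$. This would contradict \eqref{eq:limit-constraint}. It follows that $\mathsf H_\infty$ is positive definite and, since $n\geq2$, that $x_1\geq x_2\geq x_3>0$.

For $0<\tau<\min(1,x_3)$, consider the operator on $\C^2\otimes\C^2$ given by
\[ B_\tau=\begin{pmatrix}x_1&0&0&z\\0&w&0&0\\0&0&w&0\\z&0&0&x_2\end{pmatrix},\qquad z=\frac{x_3+\tau}2,\qquad w=\frac{x_3-\tau}2. \]
It is PSD because $w\geq0$ and $z\leq x_3\leq\sqrt{x_1x_2}$. The eigenvalues of $B_\tau^\Gamma$ are $x_1$, $x_2$, $x_3$ and $-\tau$. Let $S$ be the local direct sum of $B_\tau$ and of the scalars $x_4,\ldots,x_L$. Then $\Tr S\leq J-\tau$ and
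\[ \mathsf H(S)[q]=\mathsf H_\infty[q]-\tau^{2j+1}q(-\tau)^2-\sum_{l>L}x_l^{2j+1}q(x_l)^2. \]
Since $\mathsf H_\infty$ is positive definite, we can choose $L=L(\tau)$ so that $\mathsf H(S)\geq(1-C\tau^3)\mathsf H_\infty$, with $C$ independent of $\tau$. By \eqref{eq:scaling} and \eqref{eq:limit-constraint}, the operator $S'=(1-C\tau^3)^{-1/k}S$ satisfies $\Delta(S')\geq0$ for small $\tau$. But $\Tr S'\leq J-\tau+O(\tau^3)<J$, which contradicts Lemma \ref{lem:stability}.
\end{proof}

\subsection{Consequence for conditioned random states} \hfill\vspace{0.1cm}

\begin{theorem}\label{th:structure}
In the setting of Theorem \ref{th:rate}, let $\lambda<\lambda_m$, condition $\rho$ to belong to $\mathcal P_m$, and set $B=\lambda d^{2-2/k}\rho^\Gamma$.
\begin{itemize}
\item[(1)] If $\lambda>\lambda_{m-1}$, then $\mu_1(B)\to J$ and $\max_{i\geq2}|\mu_i(B)|\to0$ in probability.
\item[(2)] If $m\geq3$ and $\lambda\leq\lambda_{m-2}$, then there is $c=c(\lambda,m)>0$ such that $-2J\leq\mu_{\min}(B)\leq-c$ with probability tending to $1$.
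\end{itemize}
\end{theorem}

\begin{proof}
Fix $\epsilon>0$. By \eqref{eq:isoperimetry} and Theorem \ref{th:rate}, the event $\dist(X,\Omega)^2>(J+\epsilon)t$ has conditional probability tending to $0$. Outside this event, $A(X)$ is a $(J+\epsilon)$-perturbation. By \eqref{eq:dichotomy}, its profile $S$ satisfies $\Delta(S)\geq-\epsilon$. Since $\Tr A(X)=(\lambda+o(1))N$ by Lemma \ref{lem:moments}, we also have $\|B-S^\Gamma\|_\infty=o(1)$.

In case (1), $n=0$ and $\Delta(S)=p_k(S)-J^k$. As $k$ is odd,
\[ J^k-\epsilon\leq p_k(S)\leq\mu_1(S^\Gamma)^{k-2}p_2(S),\qquad p_2(S)\leq(J+\epsilon)^2. \]
When $\epsilon\to0$, this forces $\mu_1(S^\Gamma)$ to tend to $J$, and the sum of the squares of the other eigenvalues to tend to $0$.

In case (2), $n\geq2$. Take $\epsilon<J/2$ small enough for Proposition \ref{prop:NPT} to apply. Then $-J-\epsilon\leq\mu_{\min}(S^\Gamma)<-\epsilon$, and the claim holds with $c=\epsilon/2$.
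\end{proof}

For instance, the partial transpose of a uniformly random state has smallest eigenvalue $-(1+o(1))d^{-2}$, and the $p_7$-PPT criterion detects it. For a uniformly random state among those that satisfy this criterion, the smallest eigenvalue is of order $-d^{-3/2}$.

\section{Extension to levels that grow with the dimension}\label{sec:growing}

From now on, $m$ may depend on $d$. We start with two deterministic statements.

\subsection{What level $m$ detects, and what it can be made to miss} \hfill\vspace{0.1cm}

The first statement is the deflation argument of \cite{AL}, applied to the Hankel condition.

\begin{lemma}\label{lem:chebyshev}
Let $A$ be a Hermitian $N\times N$ matrix that passes level $m$. Let $\theta>0$ be such that at most $\lfloor m/2\rfloor$ eigenvalues of $A$ exceed $\theta$. Then
\[ \frac{m^2}{\theta}\Tr A_-\leq\sum_{i:\,\mu_i(A)<0}\sinh^2\left(m\arsinh\sqrt{|\mu_i(A)|/\theta}\right)\leq N. \]
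\end{lemma}

\begin{proof}
The first inequality holds because $\sinh(my)\geq m\sinh y$ for $y\geq0$. For the second, let $l=\lfloor m/2\rfloor$. Write the Chebyshev polynomial of the first kind of degree $2l+1$ as $yg(y^2)$, with $g\in\R_l[x]$. Then $0\leq xg(x)^2\leq1$ on $[0,1]$, and $xg(x)^2=-\sinh^2((2l+1)\arsinh\sqrt{|x|})$ for $x<0$. The polynomial
\[ q(x)=g(x/\theta)\prod_{i:\,\mu_i(A)>\theta}\left(1-\frac{x}{\mu_i(A)}\right) \]
has degree at most $m$. The product vanishes at the eigenvalues above $\theta$, lies in $[0,1]$ on $[0,\theta]$, and is at least $1$ on the negative axis. The claim follows from $\Tr(Aq(A)^2)\geq0$ and $2l+1\geq m$.
\end{proof}

\begin{proposition}\label{prop:hiding}
For every $K\geq1$, there is $C_K>0$ with the following property. If $1\leq m^3\leq N/(8K)$, then there is a diagonal $N\times N$ matrix $D\geq0$, with $\Tr D\leq C_Km^2N^{1/3}$, such that $A+D$ passes level $m$ for every Hermitian $A$ with $\Tr A=N$ and $\|A\|_\infty\leq K$.
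\end{proposition}

\begin{proof}
Set $y_i=1+i^2$ and $u=C'(N/m^3)^{1/3}$, where $C'\geq4K$ will be chosen below. For $0\leq i\leq m$, let $D$ have the entry $uy_i$ with multiplicity $\lceil m^3/y_i^2\rceil$, and let its other entries be $0$. The number of non-zero entries is at most $4m^3\leq N/(2K)$, and $\Tr D\leq7um^3=7C'm^2N^{1/3}$. By Weyl's inequality, the eigenvalues of $A+D$ can be paired with those of $D$ so that paired values differ by at most $K$.

Let $q\in\R_m[x]$ and $\Lambda=\max_{[-K,K]}|q'|$. The eigenvalues $\mu$ paired with $0$ lie in $[-K,K]$, and their sum is at least $N/2$. They satisfy $|q(\mu)-q(0)|\leq K\Lambda$. So their contribution to $\Tr((A+D)q(A+D)^2)$ is at least
\[ \frac N2q(0)^2-2NK^2\Lambda|q(0)|-NK^3\Lambda^2\geq-3K^4N\Lambda^2. \]

Among the eigenvalues paired with $uy_i$, let $uz_i$ be one at which $q^2$ is smallest. We have $|z_i-y_i|\leq1/4$. The eigenvalues paired with non-zero entries therefore contribute at least
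\[ \frac34um^3\sum_{i=0}^m\frac{q(uz_i)^2}{y_i}\geq c\,u^3m^3\Lambda^2=c\,C'^3N\Lambda^2, \]
with $c>0$ an absolute constant. Here we applied Lemma \ref{lem:interpolation} to $z\mapsto q(uz)$. It remains to choose $C'$ so that $cC'^3\geq3K^4$.
\end{proof}

\subsection{Probability estimates that are uniform in the level} \hfill\vspace{0.1cm}

\begin{theorem}\label{th:growing}
Fix $1\leq\lambda<4$, and let $\rho$ be a random state on $\C^d\otimes\C^d$ induced by $\C^s$, with $s=\lfloor\lambda d^2\rfloor$. There are $c,C,d_0>0$, depending only on $\lambda$, such that for all $d\geq d_0$ and all $m$ with $\lambda_m>\lambda$,
\[ \exp\left(-C\xi^{2/3}d^4\right)\leq\Prob(\rho\in\mathcal P_m)\leq\exp\left(-c\,\xi\,d^4\right),\qquad\text{where}\quad\xi=\min\left(1,\frac{m^3}{d^2}\right). \]
\end{theorem}

\begin{proof}
We begin with the lower bound. Choose $K\geq1$ such that the set $\mathcal G=\{\sigma\in\mathcal D:\|N\sigma^\Gamma\|_\infty\leq K\}$ has probability at least $1/2$ for large $d$. If $m^3\leq N/(8K)$, let $D$ be given by Proposition \ref{prop:hiding}, in the product basis. Otherwise, let $D=KI$. In both cases, $D^\Gamma=D$ and $\varepsilon:=\Tr D/N=O(\xi^{2/3})$. The map
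\[ \sigma\mapsto\frac{\sigma+D/N}{1+\varepsilon} \]
sends $\mathcal G$ into $\mathcal P_m$. Its Jacobian is $(1+\varepsilon)^{-(N^2-1)}$, and it multiplies $\det(\sigma)^{s-N}$ by at least $(1+\varepsilon)^{-N(s-N)}$. Hence $\Prob(\rho\in\mathcal P_m)\geq\frac12e^{-\varepsilon Ns}$, as required.

We turn to the upper bound. Let $m_0$ be the smallest level such that $\lambda_{m_0}>\lambda$. In the rest of the proof, $k$, $K$ and $\Omega$ are those associated with $\lambda$ and $m_0$. If $m^3\leq N^{1/k}$, the bound follows from $\mathcal P_m\subset\mathcal P_{m_0}$ and Theorem \ref{th:rate}. By monotonicity in $m$, we may thus assume that $N^{1/k}\leq m^3\leq N$.

Set $T=\gamma m^3$, where $\gamma>0$ is a small constant. By \eqref{eq:isoperimetry}, it suffices to show that $A=A(X)$ fails level $m$ whenever $\dist(X,\Omega)^2\leq T$. As in \eqref{eq:decomposition}, write $A=A_0+E+S^\Gamma$, with $S\geq0$, $\Tr S\leq T$ and $\|E\|_2\leq2K\sqrt T$.

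Since $\det H_{m_0}<0$, there is $f\in\R_{m_0}[x]$ with $\mathcal L[xf^2]=-1$. By definition of $\Omega$, both $f(A_0)^2$ and its partial transpose have operator norm $O(1)$. For $\gamma$ small and $d$ large, we deduce that
\[ \Tr\left(Af(A_0)^2\right)\leq-N+o(N)+O\big(\sqrt{NT}+T\big)\leq-\frac N2. \]
The left-hand side is at least $-\|f(A_0)\|_\infty^2\Tr A_-$. Hence
\begin{equation}\label{eq:negativity-persists} \Tr A_-\geq c_0N, \end{equation}
where $c_0>0$ does not depend on $\gamma$. We may assume that $13\gamma<c_0$.

Let $\eta=\|A_-\|_\infty$ and $Z=S^\Gamma+E+(\eta+K)I$, so that $Z\geq A+\eta I\geq0$. Apply Lemma \ref{lem:localization} with $l=r=\lfloor m/2\rfloor+1$. Using $\|E\|_2\leq T/m+K^2m$, we get
\[ \mu_l(A)\leq\mu_l(Z)\leq\frac{3T}{l}+3l(\eta+K)+3\|E\|_2\leq9\gamma m^2+3m\eta+6K^2m. \]
For large $d$, this is at most $\theta:=13m\max(\gamma m,\eta)$.

Suppose now that $A$ passes level $m$, and apply Lemma \ref{lem:chebyshev}. If $\eta\leq\gamma m$, it gives $\Tr A_-\leq13\gamma N$, which contradicts \eqref{eq:negativity-persists}. If $\eta>\gamma m$, it gives $\sinh^2(m\arsinh((13m)^{-1/2}))\leq N$. The left-hand side grows exponentially in $\sqrt m$, and $m\geq N^{1/(3k)}$. So this is also impossible for large $d$.
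\end{proof}

\subsection{Consequence for the volume of the set of $p_{2m+1}$-PPT states} \hfill\vspace{0.1cm}

Volumes are taken in the $(N^2-1)$-dimensional affine space of Hermitian matrices with trace $1$. The volume radius $\vrad$ of a set is the radius of a Euclidean ball with the same volume. By \cite{AS}, $\vrad(\mathcal P_\infty)$ and $\vrad(\mathcal D)$ are within a universal factor of each other. So the levels of the hierarchy can be told apart only by asymptotically sharp estimates.

\begin{corollary}\label{cor:volume}
The sets $\mathcal P_m$ of states on $\C^d\otimes\C^d$ have the following properties.
\begin{itemize}
\item[(1)] For fixed $m\geq2$, $\vol(\mathcal P_m)/\vol(\mathcal D)=\exp\big(-(b_{1,m-1}+o(1))d^{5/2}\big)$, with $0<b_{1,m-1}<\infty$.
\item[(2)] For $m=m(d)\geq1$, we have $\vrad(\mathcal P_m)/\vrad(\mathcal D)\to1$ if and only if $m/d^{2/3}\to0$.
\item[(3)] If $m^3\geq4d^2$, then every $\sigma\in\mathcal P_m$ has negativity $\Tr(\sigma^\Gamma)_-\leq4d^2/m^3$, and
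\[ 1\leq\frac{\vrad(\mathcal P_m)}{\vrad(\mathcal P_\infty)}\leq\left(1+\frac{2d}{m^{3/2}}\right)^3. \]
\end{itemize}
\end{corollary}

\begin{proof}
Items (1) and (2) follow from Theorems \ref{th:rate} and \ref{th:growing} with $\lambda=1$, together with $\mathcal P_2\subset\mathcal P_1$.

For (3), set $\nu=4N/m^3\leq1$, and let $\sigma\in\mathcal P_m$ have negativity $\nu'$. The positive eigenvalues of $\sigma^\Gamma$ add up to $1+\nu'$, so Lemma \ref{lem:chebyshev} applies with $\theta=2(1+\nu')/m$. It gives $\nu'\leq\nu(1+\nu')/2$, hence $\nu'\leq\nu$.

We compare the volumes by averaging over translates, in the spirit of \cite{MP}. Put the origin at $I/N$ and set $\mathcal C=\mathcal D^\Gamma$, so that $\mathcal P_\infty=\mathcal D\cap\mathcal C$. By the bound on the negativity, each $x\in\mathcal P_m$ can be written as $x=(1+\nu)x_+-\nu x_-$ with $x_\pm\in\mathcal C$. Set $\delta=\sqrt\nu$ and $\omega=1+\nu+\delta$. For every $z$ in the set $\nu x_-+\delta\mathcal C\subset(\nu+\delta)\mathcal C$, we have $x+z\in\omega\mathcal C$. By Fubini's theorem,
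\[ \vol(\mathcal P_m)\vol(\delta\mathcal C)\leq\int_{(\nu+\delta)\mathcal C}\varphi(z)\,dz,\qquad\text{where}\quad\varphi(z)=\vol\big(\mathcal D\cap(\omega\mathcal C-z)\big). \]
The function $\varphi$ is invariant under conjugation by local unitaries, and its superlevel sets are convex by the Brunn--Minkowski inequality. The convex hull of every local unitary orbit contains the origin. Hence $\varphi(z)\leq\varphi(0)\leq\vol(\omega\mathcal P_\infty)$. We conclude that
\[ \frac{\vrad(\mathcal P_m)}{\vrad(\mathcal P_\infty)}\leq\frac{\nu+\delta}{\delta}\,\omega\leq\left(1+\sqrt\nu\right)^3.\qedhere \]
\end{proof}

\section{Summary and perspectives}\label{sec:conclusion}

Away from its threshold, a fixed level of the hierarchy gives the atypical outcome on a random induced state because of outliers of size $d^{-2+2/k}$. One variational problem governs both the probability of this event and the amount of noise needed to cause it. Below the threshold, raising the level by a fixed amount affects only the constant in the exponent. The volume radius separates from that of all states at levels of order $d^{2/3}$, and it is asymptotic to that of PPT states at all levels of larger order.

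Several points remain open. We have evaluated $J$ in closed form only for $\lambda_{m-1}<\lambda<\lambda_m$. The simplest constant that we have not computed is $\kappa_1$, which is determined by the most negative value of $\Tr((\sigma^\Gamma)^3)$ over all bipartite states. Theorem \ref{th:structure} does not cover the range $\lambda_{m-2}<\lambda\leq\lambda_{m-1}$, where we do not know whether a negative outlier appears. Finally, the two bounds of Theorem \ref{th:growing} do not match when $1\ll m\ll d^{2/3}$. A first step towards closing this gap would be to find the growth of $a_{j,n}$ and $b_{j,n}$ in $n$. By Proposition \ref{prop:NPT}, PPT profiles are not optimal for $n\geq2$, and it would be interesting to know whether they are off by a power of $n$.

\appendix

\section{An interpolation inequality at perturbed square nodes}\label{app:interpolation}

\begin{lemma}\label{lem:interpolation}
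There is an absolute constant $C$ with the following property. Let $m\geq1$, let $y_i=1+i^2$, and let $z_0,\ldots,z_m$ be real numbers with $|z_i-y_i|\leq1/4$. Then, for all $q\in\R_m[x]$,
\[ \max_{|z|\leq1/4}|q'(z)|^2\leq C\sum_{i=0}^m\frac{q(z_i)^2}{y_i}. \]
\end{lemma}

\begin{proof}
Below, $C_1,C_2$ are absolute constants, and the index $l$ ranges over $\{0,\ldots,m\}\setminus\{i\}$. Consider the Lagrange polynomials $L_i(z)=\prod_l(z-z_l)/(z_i-z_l)$. For complex $z$ with $|z|\leq1$,
\[ \prod_l|z-z_l|\leq\prod_l(l^2+3)\leq C_1\frac{(m!)^2}{y_i}. \]
Since $|i^2-l^2|\geq(i-l)^2$, we have
\[ |z_i-z_l|\geq|i^2-l^2|\left(1-\frac{1}{2(i-l)^2}\right). \]
The product over $l$ of the factors in parentheses is bounded below by a positive absolute constant. The product $\prod_l|i^2-l^2|$ equals $(m!)^2$ if $i=0$ and $(m-i)!\,(m+i)!/2$ otherwise, so it is always at least $(m!)^2/2$. Therefore $|L_i(z)|\leq C_2/y_i$ on the unit disc. By Lagrange interpolation and the Cauchy--Schwarz inequality,
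\[ \max_{|z|\leq1}|q(z)|^2\leq C_2^2\left(\sum_{i=0}^\infty\frac1{y_i}\right)\sum_{i=0}^m\frac{q(z_i)^2}{y_i}. \]
Cauchy's estimate for $q'$ concludes the proof.
\end{proof}

\end{document}
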